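# The Value of Full Interaction in Differential Privacy's Local-Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local-model of differential privacy, a *sequential* protocol hears from each agent once, while a *fully interactive* protocol may return to the same agents without limit. Joseph, Mao and Roth (2020) showed that the gap between the two can be exponential, and asked what can be learned with full interaction. We determine the size of this gap up to a lower-order factor. If the population is one of $M$ known distributions, then every fully interactive protocol with $n$ agents can be simulated by $O(n\log M)$ sequential agents who send one bit each. This holds for any number of rounds and any domain size. The simulation adapts the Subsample-Test-Reweigh scheme of Kohen and Sheffet (2022). Conversely, some tasks require $\Omega(n\log M/\log(n\log M))$ sequential agents. For distribution-free learning, we show that the gap is polynomial in $n$ and $\log|\mathcal C|$ for every finite total concept class $\mathcal C$, and that it can be $\exp(n^{\Omega(1)})$ for a partial concept class.

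## 1 Introduction

In the local-model of differential privacy (DP), each agent keeps her own record and releases only randomized messages. Learning in this model is commonly identified with learning from statistical queries (SQ), following Kasiviswanathan et al. (2008). Their equivalence, however, counts *messages*, whereas sample complexity counts *agents*. The two counts agree for sequential protocols. In a fully interactive protocol, an agent can answer arbitrarily many adaptive questions within one privacy budget, for instance when her record matters to only one of them.

This freedom has real power. Joseph et al. (2019) found a task on which $n$ fully interactive agents do the work of roughly $n^{3/2}$ sequential ones. Joseph, Mao and Roth (2020) then found a search problem with an exponential gap. They observed that the known simulation gives no guarantee in terms of $n$, and they left open "what can be learned privately in the local model of computation, if full interactivity is allowed?" We therefore study the following question.

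> *How many agents can full interaction save, and does the saving extend to learning problems?*

**Our Contribution.** There are two obvious ways to remove full interaction. (1) One can replay the protocol on fresh agents. This multiplies $n$ by the protocol's *compositionality*, the ratio between the sum of an agent's per-message privacy parameters and her overall privacy loss (Joseph et al., 2019). That ratio is unbounded. (2) One can discard the protocol and identify the population among the $M$ distributions that the task allows. In the worst case this takes $\Omega(M)$ agents (Gopi et al., 2020).

We take a third route, borrowed from transfer learning. Kohen and Sheffet (2022) run a black-box learner on data drawn from a weighted *source*, test the result on the *target* by randomized response, and update the weights multiplicatively. Their analysis tracks the divergence from ideal weights that are never computed. In our setting the black box is the fully interactive protocol, run on imaginary agents. Two changes are needed. The test must be extracted from the protocol itself, since a general task has no loss to query. And the weights must sit on whole candidate distributions, which is what makes the cost linear in $n$.

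Section 3 shows that $O(n\log M)$ sequential agents reproduce the protocol's transcript up to any constant total variation error. So every sequential lower bound proved over $M$ hard distributions also holds for fully interactive protocols, after division by $O(\log M)$.

Section 4 shows that this is optimal up to a factor of $O(\log(n\log M))$, throughout the range $n\gtrsim\epsilon^{-2}\log(n\log M)$. As a special case, there is a task on $O(\ell)$-bit records that takes $O(\log\ell)$ fully interactive agents and $\Omega(\ell)$ sequential ones. This dependence on the record length is also optimal up to logarithmic factors.

Section 5 turns to distribution-free learning. We bound the gap for total classes with no reference to the domain. For partial classes we give what is, to our knowledge, the first superpolynomial separation of the two models for a learning problem.

All results concern pure privacy with $\epsilon\le1$. They bound the number of agents, and our simulation is not computationally efficient in general.

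### 1.1 Related Work

Sequential protocols were singled out by Duchi, Jordan and Wainwright (2013). Duchi and Rogers (2019) proved fully interactive lower bounds for specific estimation problems. Joseph et al. (2019) showed that interaction does not help in testing between two convex sets of distributions.

Feldman (2017) used multiplicative weights to reduce SQ search problems to testing against a reference distribution. Paying $\log M$ for such a reduction is familiar from the estimation-to-decisions framework (Foster et al., 2021), which Chen and Rakhlin (2025) applied to sequential local privacy. Our potential argument is the classical one for Bayesian mixtures (see Yang and Barron, 1999). The rounding step in Lemma 3.2 is due to Rietz (1974).

Our hard task is a variant of the hidden layers problem analyzed by Ganor, Kol and Raz (2016) and used by Joseph, Mao and Roth (2020), whose protocol we adapt. We replace its huge records by short seeds and give a new, direct lower bound. The output must be determined by the public transcript, as is standard in the local-model. The comparison with a decoy distribution in Appendix A follows the fooling-distribution method (see Rao and Sinha, 2018).

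## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is finite, and $\nu(f)=\mathbb E_{x\sim\nu}f(x)$. Throughout, $0<\epsilon\le1$ and
$$b=e^\epsilon-1,\qquad \rho=\frac{e^\epsilon-1}{e^\epsilon+1}.$$
Thus $b\le1.72\epsilon$, $\;\epsilon/3\le\rho\le1/2$, and $(b/\rho)^2\le14$.

**Local Protocols.** A protocol is a finite rooted tree of arbitrary size. Each inner vertex belongs to the referee or to one of $n$ agents. Its owner picks a child at random, and an agent's probabilities may depend on her record. The *transcript* $z$ is the leaf reached, and the output is a function of $z$. Grouping the probabilities by owner gives
$$\Pr[z\mid x_1,\dots,x_n]=f_0(z)\prod_{i=1}^n f_i(z,x_i).\tag{1}$$
The protocol is *$\epsilon$-private* if changing one record changes (1) by a factor of at most $e^\epsilon$. After deleting unreachable leaves, this says that $0<f_i(z,x)\le e^\epsilon f_i(z,x')$ for all $i,z,x,x'$.

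A protocol is *sequential* if no agent owns two vertices on one path. General protocols are called *fully interactive*. We write $P_\nu$ for the law of $z$ when the records are i.i.d. from $\nu$.

For $v\in[-1,1]$, randomized response $\mathrm{RR}(v)$ is a $\pm1$ bit of mean $\rho v$. It is $\epsilon$-private because $(1+\rho)/(1-\rho)=e^\epsilon$.

**Tasks and Learning.** A *task* is a family of distributions over $\mathcal X$, with a set of acceptable outputs for each. In a learning task a record is a point together with its $\pm1$ label under an unknown concept. Concepts in a *total* class label every point, while those in a *partial* class may be undefined on some points (Alon et al., 2021). A distribution-free learner must succeed for every concept and every distribution over the points where that concept is defined.

**Fact 2.1.** *Suppose a learner attains error at most $1/4$ with probability at least $1/2$ under $\mathsf T$, and that under $\mu$ the label is uniform and independent of the point. Append $O(\epsilon^{-2})$ fresh agents who send $\mathrm{RR}(y\,h(x))$, where $h$ is the output hypothesis. The extended protocol has $\mathrm{TV}(P_\mu,P_{\mathsf T})\ge1/3$.*

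Indeed, the new bits have mean $0$ under $\mu$, and mean at least $\rho/2$ when $h$ is accurate. By Hoeffding's inequality, their average exceeds $\rho/4$ with probability at most $0.1$ under $\mu$ and at least $0.45$ under $\mathsf T$.

**Divergences.** We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the following consequence of Cauchy–Schwarz, valid for every event $E$:
$$Q[E]^2\le\big(1+\chi^2(Q\|P)\big)\,P[E].\tag{2}$$

**Fact 2.2.** *Let $\theta,Y_1,Y_2,\dots$ be finite random variables. Suppose that $\Pr[Y_t=y\mid\theta,Y_{<t}]$ always changes by a factor of at most $1+\beta$ as $\theta$ varies. Let $W_t=\sum_\theta\Pr[\theta\mid Y_{\le t}]^2/\Pr[\theta]$, which is one plus the $\chi^2$-divergence of the posterior from the prior. Then $\mathbb E W_t\le(1+\beta^2)^t$.*

*Proof.* Fix $Y_{<t}$. Let $p_\theta$ be the law of $Y_t$ given $\theta$, and let $\bar p$ be its posterior average. In expectation, step $t$ multiplies the $\theta$-term of $W_{t-1}$ by $\sum_y p_\theta(y)^2/\bar p(y)=1+\chi^2(p_\theta\|\bar p)$. This is at most $1+\beta^2$, since $|p_\theta/\bar p-1|\le\beta$. ∎

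## 3 A Sequential Simulation

We are given an $\epsilon$-private protocol $\Pi$ for $n$ agents, and fresh agents whose records come from an unknown target $\mathsf T$. We also have a finite list of *candidate* distributions over $\mathcal X$, with source weights $\mathsf S$ that sum to one. Algorithm 1 reweighs the candidates until $\Pi$ cannot tell their mixture from $\mathsf T$. It uses a distribution $\Phi_\mu$ over functions $\varphi:\mathcal X\to[-1,1]$, which Lemma 3.2 constructs from $\Pi$ and $\mu$.

> **Algorithm 1: Sequential Simulation by Reweighing**
>
> Set $w_1=\mathsf S$. For $t=1,\dots,N$:
> 1. Form the mixture $\mu_t=\sum_D w_t(D)\,D$ and draw $\varphi_t\sim\Phi_{\mu_t}$.
> 2. *Test.* A fresh agent with record $x$ sends $y_t=\mathrm{RR}(\varphi_t(x))$.
> 3. *Reweigh.* Set $w_{t+1}(D)\propto w_t(D)\,\big(1+\rho\,y_t\,D(\varphi_t)\big)$.
>
> *Subsample.* Pick $t\in[N]$ uniformly. Draw $n$ records i.i.d. from $\mu_t$, run $\Pi$ on them, and output its transcript.

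**Theorem 3.1.** *Algorithm 1 is sequential and $\epsilon$-private. Let $\widehat P$ be the law of its output. For every $\mathsf T$ and every distribution $\bar u$ over the candidates,*
$$\mathrm{TV}(\widehat P,P_{\mathsf T})^2\le\frac{280\,n\,\mathrm{KL}(\bar u\|\mathsf S)}{N}+80\,\epsilon^2n\lambda^2,$$
*where $\lambda^2=\sup_{\varphi:\mathcal X\to[-1,1]}\mathbb E_{D\sim\bar u}\big(\mathsf T(\varphi)-D(\varphi)\big)^2$.*

The algorithm does not know $\bar u$. The proof rests on the next lemma, which says that one random query detects whatever $\Pi$ can detect.

**Lemma 3.2.** *For every $\mu$ there is a distribution $\Phi_\mu$ over functions $\varphi:\mathcal X\to[-1,1]$ such that, for every $\mathsf T$,*
$$\mathrm{TV}(P_\mu,P_{\mathsf T})^2\le10\,nb^2\;\mathbb E_{\varphi\sim\Phi_\mu}\big(\mathsf T(\varphi)-\mu(\varphi)\big)^2.$$

*Proof of Theorem 3.1.* Each real agent sends one randomized response, so the algorithm is sequential and private.

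Fix the history before step $t$ and the query $\varphi_t$. For a distribution $\nu$, let $p_\nu(y)=(1+\rho y\,\nu(\varphi_t))/2$. Then $y_t\sim p_{\mathsf T}$ and $w_{t+1}(D)=w_t(D)\,p_D(y_t)/p_{\mu_t}(y_t)$. Hence
$$\mathbb E_{y_t}\big[\mathrm{KL}(\bar u\|w_t)-\mathrm{KL}(\bar u\|w_{t+1})\big]=\mathrm{KL}(p_{\mathsf T}\|p_{\mu_t})-\mathbb E_{D\sim\bar u}\mathrm{KL}(p_{\mathsf T}\|p_D).$$
Let $\Delta_t=\mathsf T(\varphi_t)-\mu_t(\varphi_t)$. By Pinsker's inequality the first term on the right is at least $\rho^2\Delta_t^2/2$. For the second term,
$$\mathrm{KL}(p_{\mathsf T}\|p_D)\le\chi^2(p_{\mathsf T}\|p_D)\le\frac{\rho^2\big(\mathsf T(\varphi_t)-D(\varphi_t)\big)^2}{1-\rho^2},$$
and the average of this over $\bar u$ is at most $\tfrac43\rho^2\lambda^2$. Summing over $t$ and using $\mathrm{KL}\ge0$ gives
$$\frac1N\sum_t\mathbb E\Delta_t^2\le\frac{2\,\mathrm{KL}(\bar u\|\mathsf S)}{\rho^2N}+\frac83\lambda^2.$$
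Finally, $\widehat P=\frac1N\sum_t\mathbb E P_{\mu_t}$. By convexity and Lemma 3.2,
$$\mathrm{TV}(\widehat P,P_{\mathsf T})^2\le\frac1N\sum_t\mathbb E\,\mathrm{TV}(P_{\mu_t},P_{\mathsf T})^2\le\frac{10nb^2}{N}\sum_t\mathbb E\Delta_t^2 .$$
The stated constants follow from $(b/\rho)^2\le14$ and $b\le1.72\epsilon$. ∎

*Proof of Lemma 3.2.* Expectations over $z$ are taken under $P_\mu$. Define
$$g_i^z(x)=\frac{f_i(z,x)}{\mu(f_i(z,\cdot))}-1,\qquad G^z=\sum_i g_i^z .$$
Then $|g_i^z|\le b$ and $\mu(g_i^z)=0$.

*Orthogonality.* Suppose agent $i$ draws her record from $\nu_i$, independently of the others. By (1), transcript $z$ has probability $P_\mu(z)\prod_i(1+\nu_i(g_i^z))$, and these probabilities sum to one. Give one or two agents a distribution $\nu$, and give all the others $\mu$. This yields $\mathbb E\,\nu(g_i^z)=0$, and then $\mathbb E\,\nu(g_i^z)\nu(g_j^z)=0$ for $i\ne j$.

Write $d_i=\mathsf T(g_i^z)$. Taking $\nu$ to be a point mass, and then $\nu=\mathsf T$, we obtain
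$$\mathbb E\,G^z(x)^2\le nb^2\ \text{ for all }x,\qquad \sigma^2:=\mathbb E\Big(\sum_i d_i\Big)^2=\mathbb E\sum_i d_i^2.\tag{3}$$

*From $\sigma$ to total variation.* We have $\mathrm{TV}(P_\mu,P_{\mathsf T})=\mathbb E\big(1-\prod_i(1+d_i)\big)_+$. We claim that
$$\Big(1-\prod_i(1+d_i)\Big)_+\le\Big(-\sum_i d_i\Big)_++4\sum_i d_i^2 .$$
If some $d_i<-1/2$, the right side exceeds $1$. Otherwise the claim follows from $1-s\le-\ln s$ and $\ln(1+d_i)\ge d_i-d_i^2$. Since $\sum_i d_i$ has mean zero, (3) gives
$$\mathrm{TV}(P_\mu,P_{\mathsf T})\le\min\{1,\ \sigma/2+4\sigma^2\}\le2.5\,\sigma.\tag{4}$$

*Rounding to a bounded query.* For each $x$, let $U_x$ be the vector with coordinates $\sqrt{P_\mu(z)}\,G^z(x)/(b\sqrt n)$, indexed by $z$. By (3), $\|U_x\|\le1$. Let $\xi$ be a standard Gaussian vector, and let $\Phi_\mu$ be the law of
$$\varphi(x)=\|U_x\|\,\mathrm{sign}\langle\xi,U_x\rangle .$$
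This law has finite support and does not depend on $\mathsf T$.

By rotation invariance, $\mathbb E[\varphi(x)\xi]=\sqrt{2/\pi}\,U_x$. Put $\Delta=\mathsf T(\varphi)-\mu(\varphi)$ and $U=\sum_x(\mathsf T(x)-\mu(x))U_x$. Then $\mathbb E[\Delta\xi]=\sqrt{2/\pi}\,U$ and $\|U\|^2=\sigma^2/(nb^2)$. Taking the inner product with $U$ and applying Cauchy–Schwarz gives
$$\mathbb E\Delta^2\ge\frac2\pi\cdot\frac{\sigma^2}{nb^2}.$$
Together with (4) this proves the lemma, as $2.5^2\cdot\pi/2<10$. ∎

**Corollary 3.3.** *Algorithm 1 attains $\mathrm{TV}(\widehat P,P_{\mathsf T})\le\gamma$ in each of the following cases.*

1. *$\mathsf T$ is one of $M$ known distributions, and $N\ge280\,n\ln M/\gamma^2$.*
2. *$\mathsf T$ is within total variation $\gamma/(26\epsilon\sqrt n)$ of one of $M$ known distributions, and $N\ge560\,n\ln M/\gamma^2$.*
3. *$\mathrm{KL}(\mathsf T\|\mathsf S_0)\le K$ for a known $\mathsf S_0$, and $N\ge560\,nmK/\gamma^2$, where $m=\lceil160\epsilon^2n/\gamma^2\rceil$. For uniform $\mathsf S_0$ one may take $K=\ln|\mathcal X|$.*

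*Proof.* In the first two cases, take $\mathsf S$ uniform and let $\bar u$ be a point mass on the nearest candidate. Then $\lambda$ is at most twice the total variation distance from $\mathsf T$ to that candidate.

In the third case, index the candidates by $\mathcal X^m$, with each tuple standing for its empirical distribution. Take $\mathsf S=\mathsf S_0^m$ and $\bar u=\mathsf T^m$. Then $\mathrm{KL}(\bar u\|\mathsf S)\le mK$ and $\lambda^2\le1/m$. ∎

In the third case, $\bar u$ reweighs subsamples of the source by their importance weights, much as in the analysis of Kohen and Sheffet.

**Example: Sparse and Parametric Models.** Consider learning a class of size $d^{O(s)}$ under a known marginal. Full interaction saves at most a factor of $O(s\log d)$. For a family indexed by the unit ball of $\mathbb R^p$ and $O(1)$-Lipschitz in total variation, case 2 bounds the saving by $O(p\log n)$.

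**Statistical Queries.** Each bit $y_t$ can be generated from an estimate of $\mathsf T(\varphi_t)$. So Algorithm 1 can also be run with $N$ statistical queries of tolerance $\gamma/N$, at an additional total variation cost of at most $\gamma$.

## 4 The Matching Lower Bound

We now show that the factor $\log M$ is needed.

**Theorem 4.1.** *There are constants $c_0,C_0>0$ with the following property. Let $\ell\ge2$ and $C_0\ln(n\ell)\le\min\{\ell,\epsilon^2n\}$. Then there is a task with at most $2^{11\ell}$ distributions, over a domain of size at most $2^{7\ell}$, such that:*

1. *an $\epsilon$-private protocol with $n$ agents succeeds with probability at least $0.9$ on every distribution;*
2. *every sequential $\epsilon$-private protocol with at most $c_0\,n\ell/\ln(n\ell)$ agents succeeds with probability at most $0.1$ on some distribution.*

The requirement $\ell\ge C_0\ln(n\ell)$ excludes only cases in which the claimed gap is constant. For $\epsilon=1$ and $n=\Theta(\log\ell)$, the theorem demands $\Omega(\ell)$ sequential agents on $O(\ell)$-bit records. By Corollary 3.3(3), $O(\ell\log^2\ell)$ agents suffice for every task with these values of $n$ and the record length.

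**The Hidden Block Task.** Let $k$ be a power of $4$ with $2^{12}\le k\le2^{\ell/16}$. Put $L=2^\ell$ and $m=\lceil\ell/\log_2k\rceil$, so that $2^\ell\le k^m\le2^{2\ell}$. A *block* is a pair of symbols from $[k]$. A *path* is a string of $L$ blocks, and a *node* is a string of fewer than $L$ blocks.

Fix a set $\Sigma$ of $2^{5\ell}$ *seeds*, and functions $F_s$ from nodes to $[k]$, with the following property. For $j\in\{1,m\}$, all distinct nodes $u_1,\dots,u_j$ and all symbols $\zeta_1,\dots,\zeta_j$,
$$\Pr_{s\in\Sigma}\big[F_s(u_i)=\zeta_i\text{ for all }i\big]\le2k^{-j}.\tag{5}$$
Random functions satisfy (5) with positive probability. There are at most $2k^{(2L+1)m}\le2\cdot2^{2\ell(2L+1)}$ constraints, and by the Chernoff bound each fails with probability at most $\exp(-2^{3\ell}/3)$.

An *instance* is a triple $(a,s_0,s_1)\in[L]\times\Sigma^2$. Given a density $\alpha\in(0,1]$, a record equals $(0,a,s_0)$ or $(1,a,s_1)$ with probability $\alpha/2$ each, and equals $\bot$ otherwise. The goal is to output a *valid* path, meaning a path $v$ with
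$$v_a=\big(F_{s_0}(v_{<a}),\,F_{s_1}(v_{<a})\big).$$
There are $2^{11\ell}$ instances and at most $2^{7\ell}$ records.

**Claim 4.2.** *There is an $\epsilon$-private protocol for $n$ agents with the following guarantee. Suppose the records are i.i.d., equal to $(c,a,s_c)$ with probability $\alpha_c$ for $c\in\{0,1\}$, and to $\bot$ otherwise. Then, for each $c$, symbol $c$ of the output block $v_a$ equals $F_{s_c}(v_{<a})$ except with probability at most $k\exp(-n\alpha_c^2\rho^2/8)$.*

*Proof.* The protocol has rounds $j=1,\dots,L$. In round $j$, the referee publishes a fresh random function $\chi_i:\{0,1\}\times[k]\to\{\pm1\}$ for each agent $i$. If her record has the form $(c,j,s)$, she sends $y_i=\mathrm{RR}(\chi_i(c,F_s(v_{<j})))$. Otherwise she sends a uniform bit. Symbol $c$ of $v_j$ is set to a maximizer over $\zeta$ of the score $\frac1n\sum_i y_i\chi_i(c,\zeta)$.

An agent's bit is biased in at most one round. So $f_i(z,x)\in2^{-L}[1-\rho,1+\rho]$, which proves privacy.

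The prefix $v_{<a}$ is independent of the records. In round $a$, the correct symbol has expected score $\alpha_c\rho$ and every other symbol has expected score $0$. Apply Hoeffding's inequality with deviation $\alpha_c\rho/2$ to each of the $k$ scores. ∎

This protocol never locates $a$. The next lemma shows that a sequential protocol cannot succeed without nearly locating it.

**Lemma 4.3.** *Suppose $N\ge1$ and $N\alpha^2b^2\le\ell/12$. On a uniformly random instance, a sequential $\epsilon$-private protocol with at most $N$ agents outputs a valid path with probability at most $13N\ell/\sqrt k$.*

*Proof of Theorem 4.1.* Let $k$ be the least power of $4$ with $k\ge(130n\ell^2)^2$, and set $\alpha^2=32\ln(20k)/(n\rho^2)$. Since $\ln(20k)=O(\ln(n\ell))$, a large enough $C_0$ ensures $k\le2^{\ell/16}$ and $\alpha\le1$.

By Claim 4.2, $n$ agents fail with probability at most $2k\exp(-n\alpha^2\rho^2/32)=0.1$.

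For the lower bound, note that $\alpha^2b^2\le448\ln(20k)/n$. If $c_0$ is small enough, every $N\le c_0n\ell/\ln(n\ell)$ satisfies both $N\alpha^2b^2\le\ell/12$ and $N\le n\ell$. So does $N=1$. Lemma 4.3 then bounds the success probability by $13n\ell^2/\sqrt k\le0.1$. ∎

*Proof of Lemma 4.3.* Fix the referee's coins. We may assume that exactly $N$ agents speak, in order. Generate the record of agent $t$ by drawing a uniform *type* $c_t\in\{0,1\}$, and then giving her $(c_t,a,s_{c_t})$ with probability $\alpha$ and $\bot$ otherwise. Let $H_t$ list the types and messages of the first $t$ agents. The output $v$ is a function of $H_N$.

Let $\mathcal R$ be the randomizer that agent $t$ is asked to apply. Given $H_{t-1}$, $c_t$ and the instance, she sends $y$ with probability
$$\alpha\,\mathcal R(y\mid c_t,a,s_{c_t})+(1-\alpha)\,\mathcal R(y\mid\bot).$$
All values $\mathcal R(y\mid\cdot)$ lie within a factor $e^\epsilon$ of one another. So this probability changes by a factor of at most $1+\beta$ as the instance varies, where $\beta=\alpha b\le2$. Fact 2.2 therefore applies to $a$, and also to each $s_c$ given $a$. In both cases
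$$\mathbb E W_t\le e^{N\beta^2}\le2^{\ell/8}.\tag{6}$$

Let $Q_t^{j,c}$ be the law of $s_c$ given $H_t$ and $a=j$. Under this conditioning $s_0$ and $s_1$ are independent, since each message involves only one of them.

Put $p=k^{-1/2}$ and $B=4m/p$. Call a node $u$ of length $j-1$ *exposed at time $t$* if
$$Q_t^{j,c}[F_s(u)=\zeta]>p\quad\text{for some }c\text{ and }\zeta.$$
By (5), no node is exposed at time $0$. Let $E_t^j$ be the set of exposed nodes of length $j-1$ if there are at most $B$ of them, and let it be empty otherwise.

For a string $u$, let $n_t(u)$ count the nodes of $\bigcup_jE_t^j$ that extend $u$, including $u$ itself. A child $u'$ of $u$ is *heavy at time $t$* if $n_t(u')>n_t(u)/2$. Each node has at most one heavy child. All these objects are determined by $H_t$.

We bound the probabilities of four events.

*(i) At some time, more than $B$ nodes of length $a-1$ are exposed.* In this case, for some $t$ and $c$, there are $2m/p$ distinct nodes $u_i$ and symbols $\zeta_i$ with $Q_t^{a,c}[F_s(u_i)=\zeta_i]>p$. Let $Z(s)$ count the indices $i$ with $F_s(u_i)=\zeta_i$. Under $Q_t^{a,c}$ the mean of $Z$ exceeds $2m$, while $Z\le2m/p$ always. Hence $Q_t^{a,c}[Z\ge m]\ge p/2$. For a uniform seed, (5) gives
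$$\Pr[Z\ge m]\le\binom{2m/p}{m}\,2k^{-m}\le2\Big(\frac{2e}{\sqrt k}\Big)^m\le2k^{-m/4}\le2\cdot2^{-\ell/4}.$$
By (2), the posterior of $s_c$ then has $W_t\ge2^{\ell/4}/(8k)$. By (6), Markov's inequality and a union bound over $t$ and $c$, event (i) has probability at most $16Nk\,2^{-\ell/8}\le16N/k$.

*(ii) The path $v$ is valid, but $v_{<a}$ is not exposed at time $N$.* Conditioning on $(H_N,a)$ bounds the probability by $p^2=1/k$.

*(iii) For some $t$, some $u\in E_t^a$ was not exposed at time $t-1$, and its correct child is heavy at time $t$.* Here the correct child is $u$ followed by the block $(F_{s_0}(u),F_{s_1}(u))$. Condition on $(H_t,a)$. Step $t$ multiplies the posterior of one seed by at most $1+\beta\le3$, and leaves the other unchanged. So any fixed child of such a node $u$ is correct with probability at most $3p^2$. Event (iii) thus has probability at most $3p^2NB\le12N\ell/\sqrt k$.

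*(iv) The location $a$ belongs to the list*
$$\Lambda=\big\{j:\ \text{for some }t,\ \ n_t(v_{<j})\ge1\ \text{ and }\ n_t(v_{\le j})\le n_t(v_{<j})/2\big\}.$$
For each $t$, the counts $n_t$ along $v$ are non-increasing and at most $LB$. Hence $|\Lambda|\le N(1+\log_2(LB))\le3N\ell$. The list is determined by $H_N$. By (2), (6) and Jensen's inequality,
$$\Pr[a\in\Lambda]\le\sqrt{2^{\ell/8}\cdot3N\ell/L}\le2N\ell/k .$$

Now suppose that $v$ is valid and that none of (i)–(iii) occurs. Then $v_{<a}$ is exposed at some first time $t\ge1$, and it belongs to $E_t^a$. So $n_t(v_{<a})\ge1$. Its correct child $v_{\le a}$ is not heavy at time $t$, and therefore (iv) occurs.

The success probability is thus at most the sum of the four bounds. This sum is at most $12N\ell/\sqrt k+19N\ell/k\le13N\ell/\sqrt k$. ∎

## 5 On Distribution-Free Learning

A distribution-free learner faces infinitely many populations, so Corollary 3.3(1) does not apply to it directly. Corollary 3.3(3) does apply, at a cost proportional to the record length. We now examine whether that cost can be avoided.

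**Total Classes.** For a total class, the record length can be replaced by the size of the class.

**Theorem 5.1.** *Let $\mathcal C$ be a total class with $|\mathcal C|\ge2$. Suppose an $\epsilon$-private protocol with $n$ agents learns $\mathcal C$ distribution-free, to error $\eta\le1/4$, with probability $0.9$. Then a sequential $\epsilon$-private protocol with $O\big(n(1+\epsilon^2n)^2\log|\mathcal C|\big)$ agents attains the same error with probability $0.8$.*

*Proof.* Suppose that $2^p$ points realize all sign patterns of some concepts $h_1,\dots,h_p\in\mathcal C$. Let $\mu$ be uniform on these points with an independent uniform label. Let $\mathsf T_j$ be uniform on them with label $h_j(x)$.

The functions $y\,h_j(x)$ are orthonormal under $\mu$, and $\mathsf T_j$ has density $1+y\,h_j(x)$ with respect to $\mu$. By Bessel's inequality, $\sum_j(\mathsf T_j(\varphi)-\mu(\varphi))^2\le1$ whenever $|\varphi|\le1$. Apply Lemma 3.2 to the extended protocol of Fact 2.1 and sum over $j$. This gives $p/9\le10b^2(n+O(\epsilon^{-2}))$.

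So the dual class of $\mathcal C$ has VC dimension $O(1+\epsilon^2n)$. By the Sauer–Shelah lemma, the points fall into at most $(|\mathcal C|+1)^{O(1+\epsilon^2n)}$ groups, on each of which every concept is constant. Let each agent replace her point by a fixed representative of its group. Apply Corollary 3.3(3) on this smaller domain with $\gamma=0.1$, and compose the resulting hypothesis with the same replacement. ∎

**Partial Classes.** For partial classes, no bound polynomial in $n$ alone can hold.

**Theorem 5.2.** *For every large enough $\ell$ there is a partial concept class with the following properties.*

1. *For all $\epsilon\le1$ and $\eta\le1/4$, an $\epsilon$-private protocol with $O(\log^4\ell/(\epsilon\eta)^2)$ agents learns it distribution-free, to error $\eta$, with probability $0.9$.*
2. *Every sequential $1$-private protocol that learns it distribution-free, to error $1/4$, with probability $1/2$, uses $\Omega(\ell)$ agents.*

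The proof is in Appendix A. Randomized response answers $R$ statistical queries of tolerance $\tau$ using $O(R\log(2R)/\tau^2)$ sequential agents. Hence every SQ learner for this class has $\max\{R,1/\tau\}\ge\ell^{\Omega(1)}$. Local learning and SQ learning therefore differ superpolynomially when the former is measured by its number of agents.

**Open Problems.** A factor of $\log(n\log M)$ remains between Corollary 3.3 and Theorem 4.1. We do not know whether Theorem 5.2 holds for a total class; by Theorem 5.1, such a class would need $\log|\mathcal C|$ superpolynomial in $n$. We also leave open the right dependence on $\epsilon$ when $\epsilon$ is large.

## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv, 2025.
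- J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
- V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- A. Ganor, G. Kol, R. Raz. Exponential separation of communication and external information. STOC 2016.
- S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. COLT 2020.
- M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
- M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
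- R. Kohen, O. Sheffet. Transfer learning in differential privacy's hybrid-model. ICML 2022.
- A. Rao, M. Sinha. Simplified separation of information and communication. Theory of Computing, 2018.
- R. Rietz. A proof of the Grothendieck inequality. Israel Journal of Mathematics, 1974.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

## A Separating the Two Models for a Partial Class

This appendix proves Theorem 5.2.

**The Class.** Let $r=\lceil26\ln\ell\rceil$, and let $k$ be the least power of $4$ with $k\ge\ell^{12}$. We use $r$ copies of the hidden block task.

A *view* is a tuple $e=(e_1,\dots,e_r)$ of hidden block records. Let $V(e)$ be the set of tuples of paths $v=(v^1,\dots,v^r)$ that obey the view: whenever $e_j=(c,a,s)$, symbol $c$ of block $v^j_a$ equals $F_s(v^j_{<a})$. This set is never empty. A *point* is a pair $(e,q)$, where $q:V(e)\to\{\pm1\}$ is a table.

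A concept is a pair $(\omega,\theta)$. Here $\omega=(\omega_1,\dots,\omega_r)$ is a tuple of instances, and $\theta$ assigns a sign to every tuple of paths. The concept gives $(e,q)$ the label $y$ if both of the following hold:

- each $e_j$ is one of the three records that $\omega_j$ can produce;
- $q=y\theta$ on $V(e)$.

On all other points it is undefined.

**The Fully Interactive Learner.** For each $j$, run the protocol of Claim 4.2 on the records $e_j$ of a separate group of $\lceil32r^2\ln(40kr)/(\eta\rho)^2\rceil$ agents. Let $v$ be the resulting tuple of paths.

There are $2r$ constraints, one for each copy and type. With probability at least $0.95$, $v$ obeys every constraint that appears in at least an $\eta/(2r)$ fraction of the views. In that case $v\in V(e)$ for all but an $\eta$ fraction of the points, and each such point has label $\theta(v)q(v)$.

Extend $q$ by zero outside $V(e)$. A last group of $O(\epsilon^{-2})$ agents sends $\mathrm{RR}(y\,q(v))$, and their majority equals $\theta(v)$ with probability at least $0.95$. The learner predicts $\theta(v)q(v)$ where this is nonzero, and $+1$ elsewhere. In total it uses $O(r^3\log(kr)/(\epsilon\eta)^2)=O(\log^4\ell/(\epsilon\eta)^2)$ agents.

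**The Sequential Lower Bound.** Draw $\omega$ and $\theta$ uniformly. A *random view* picks each $e_j$ independently and uniformly among the three records of $\omega_j$, which corresponds to density $\alpha=2/3$. We compare two populations, both with a random view and a uniform label $y$:

- under $\mathsf T_{\omega,\theta}$, the table is $q=y\theta$ on $V(e)$;
- under $\mu_\omega$, the table is uniform and independent of $y$.

Extend a sequential learner as in Fact 2.1. This adds $O(1)$ agents and ensures $\mathrm{TV}(P_{\mu_\omega},P_{\mathsf T_{\omega,\theta}})\ge1/3$ for all $\omega,\theta$. Suppose, for a contradiction, that the extended protocol has $N\le\ell/16$ agents.

For a transcript $z$, let $\psi_i=f_i(z,\cdot)/\min f_i(z,\cdot)-1$. Its values lie in $[0,2]$. By (1), the likelihood ratio of $z$ between the two populations is $\prod_i(1+d_i)$, where
$$d_i=\frac{\mathsf T_{\omega,\theta}(\psi_i)-\mu_\omega(\psi_i)}{1+\mu_\omega(\psi_i)}.$$
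From now on let $z\sim P_{\mu_\omega}$, so that $(\omega,z)$ is independent of $\theta$. Since $(1-\prod_i(1+d_i))_+\le\sum_i|d_i|$, we have
$$\frac13\le\sum_{i=1}^N\sqrt{\mathbb E\,d_i^2}.\tag{7}$$

Fix $i$. For a view $e$, define $\psi_e(q)=\mathbb E_y\,\psi_i((e,yq),y)$. Let $\widehat\psi_e(A)$, for $A\subseteq V(e)$, be its Fourier coefficients, and set $\widehat\psi_e(A)=0$ for all other sets $A$. Then
$$\mathsf T_{\omega,\theta}(\psi_i)-\mu_\omega(\psi_i)=\sum_{A\ne\emptyset}\mathbb E_e\big[\widehat\psi_e(A)\big]\prod_{v\in A}\theta(v).$$
Let $e'$ be a second, independent random view. By Parseval's identity and Cauchy–Schwarz,
$$\mathbb E_\theta\,d_i^2\le\sum_{A\ne\emptyset}\big(\mathbb E_e\widehat\psi_e(A)\big)^2\le\mathbb E_e\sum_{A\ne\emptyset}\widehat\psi_e(A)^2\,\Pr_{e'}[A\subseteq V(e')].$$

The weights $\widehat\psi_e(A)^2$, over $A\ne\emptyset$, sum to the variance of $\psi_e$, which is at most $1$. Define a *guess* $v$ by choosing $A\ne\emptyset$ with probability $\widehat\psi_e(A)^2$ and taking its first element. With the remaining probability, take a fixed tuple. The guess is computed from $z$ and $e$ alone, and
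$$\mathbb E\,d_i^2\le\Pr[v\in V(e')].$$

Let $J=\{j:e_j=\bot\}$. If $v^j$ is not valid for $\omega_j$, then it obeys $e'_j$ with probability at most $2/3$. Also $\mathbb E(2/3)^{|J|}=(8/9)^r$. Therefore
$$\Pr[v\in V(e')]\le(8/9)^r+\sum_{j=1}^r\Pr\big[v^j\text{ is valid for }\omega_j\ \big|\ e_j=\bot\big].$$

Each term of the last sum is the success probability of a sequential $1$-private protocol for the hidden block instance $\omega_j$. In that protocol, the referee publicly draws the other $r-1$ instances. Each agent completes her record to a sample of $\mu_\omega$ and runs the learner's randomizer on it. The referee then draws a view with $e_j=\bot$, which needs no knowledge of $\omega_j$, and outputs coordinate $j$ of the guess.

For $\epsilon=1$ and $N\le\ell/16$ we have $N(2b/3)^2\le\ell/12$, so Lemma 4.3 applies. For large $\ell$ it gives
$$\mathbb E\,d_i^2\le(8/9)^r+\frac{13rN\ell}{\sqrt k}\le2\ell^{-3}.$$
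The right side of (7) is then $O(\ell^{-1/2})$, a contradiction. Hence the learner uses at least $\ell/16-O(1)$ agents. ∎
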